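# Time marginals stably determine jump-diffusion processes with finitely many jump channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a small temporally decoupled Wasserstein distance between two jump-diffusion processes forces their coefficients to be close. For time-homogeneous elliptic processes on a $d$-dimensional torus with finitely many separated jump channels, we show that this distance bounds the errors in the drift, diffusion, jump amplitudes and jump intensities individually. The exponents are optimal for $d\ge2$. The approximating process needs only Lipschitz coefficients and bounded total intensity, and its mark space is arbitrary. We also show that *any* time-homogeneous Markov process whose marginals are $\varepsilon$-close in total variation predicts the evolution of every smooth initial density with error $O(\varepsilon^\theta)$, for each $\theta<1$. These results hold for every model and almost every Gaussian random initial density, and also for every initial law and generic drift and diffusion. When the jump law has a density, stability is at best logarithmic.

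## 1. Introduction

Jump-diffusion processes model systems whose continuous fluctuations are interrupted by sudden changes. We consider the time-homogeneous process

$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dB_t+\int_U\beta(X_{t-},\xi)\,\tilde N(dt,d\xi)\tag{1}$$

on the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Here $B$ is a Brownian motion and $\tilde N$ is an independent compensated Poisson measure with intensity $dt\,\nu(d\xi)$ on a mark space $U$. With $a=\sigma\sigma^\top$, the generator is

$$Lg=f\cdot\nabla g+\tfrac12a:\nabla^2g+\int_U\big[g(x+\beta)-g(x)-\beta\cdot\nabla g(x)\big]\nu(d\xi).$$

If $U=\{1,\dots,n\}$, we say that $X$ has $n$ *jump channels*, with amplitudes $\beta_s$ and intensities $\nu_s>0$. Pure diffusions are the case $n=0$.

The problem is to reconstruct Eq. (1) from the marginal laws $\mu_t$ of a single evolution. Xia, Li, Shen and Chou [1] fit a second process $\hat X$, with marginals $\hat\mu_t$, by minimizing the temporally decoupled squared Wasserstein distance

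$$\tilde W_2^2(\mu,\hat\mu)=\int_0^TW_2^2(\mu_t,\hat\mu_t)\,dt.$$

They show that small coefficient errors make this loss small. In the converse direction, their Theorem 3.3 involves only means and second-moment matrices in which the diffusion and jump contributions are added together. They ask for a lower bound that controls both errors, note the additional difficulty when $d>1$, and name unknown intensities as a further problem.

For processes without jumps, the ambiguity of marginal data is well known [2]. Uniqueness has been proved for linear equations [3], for gradient drifts with constant diffusivity [4], and for the drift under a rank condition when the diffusion is known [5]. The closest result is that of Yu and Li [6]. They prove that a smooth elliptic diffusion is determined, among diffusions, by its marginals from a comeager set of initial densities. They leave open whether recovery is robust under Wasserstein minimization with empirical data.

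The argument in [6] solves for finitely many coefficients at each point. Once jumps are allowed, mass may arrive at a point from anywhere, and the unknown becomes a kernel in $2d$ variables. Classical identification theory [7] can treat such an unknown when the marginals span a dense subspace. That condition gives no rate, and for Brownian motion it fails for every initial law. In fact, the linear problem for the jump kernel is always exponentially ill-posed (see Example 4.2).

### 1.1. Contribution

We show that nonnegativity of the unknown kernel removes this ill-posedness when the true process has finitely many channels. Specifically, we

1. bound the drift, diffusion, amplitude and intensity errors by optimal powers of $\tilde W_2$, without knowing the number of channels (Theorem 3.2). This answers the question of [1] for time-homogeneous periodic models with separated channels, and it yields a finite-sample guarantee.
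2. prove almost Lipschitz stability among all time-homogeneous Markov processes, with no regularity assumption on the competitor (Theorem 3.3). To our knowledge this is new even when $X$ is Brownian motion.
3. verify the underlying condition on the marginals for every model and almost every Gaussian random initial density (Theorem 2.1), and for every initial law, including a point mass, and generic $(f,a)$ (Theorem 2.2).
4. show that no Hölder bound survives when the jump law has a smooth density.

Our use of positivity descends from Korovkin's theorem [8] and from dual certificates for sparse positive measures [9]. The proof of Theorem 2.1 is inspired by one-channel time reversal [10] and by inverse problems with white-noise sources [11].

### 1.2. Organization

Section 2 studies the functions that can be formed from the marginals. Section 3 derives the stability estimates, Section 4 shows their sharpness, and Section 5 discusses their scope. The longer proofs are in the appendices.

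## 2. The linear span of the marginal distributions

The true process satisfies the following conditions throughout.

**Assumption 2.1.**

(i) $f$ and $a$ are smooth, and $a$ is positive definite.

(ii) $\nu(U)<\infty$. The function $\beta$ is measurable and smooth in $x$, and $\beta$ and each of its $x$-derivatives are bounded uniformly in $\xi$.

(iii) $\det(\mathrm{Id}+\nabla_x\beta)\ge c>0$.

We record some standard consequences. Each map $\Phi_\xi(x)=x+\beta(x,\xi)$ is a local diffeomorphism of degree one, hence a diffeomorphism. With $A=-\frac12\operatorname{div}(a\nabla)$, both $L+A$ and $L^*+A$ map $H^{j+1}$ boundedly into $H^j$ for every integer $j$. Thus $L$ and $L^*$ generate analytic semigroups $P_t$ and $P_t^*$ on $H^j$, with domain $H^{j+2}$. Their spectrum is discrete, is independent of $j$, and does not contain $1$. For $t>0$, the law $\mu_t=P_t^*\mu_0$ has a smooth density $p_t$ that is analytic in $t$. This density is positive, because paths without jumps already contribute a positive density.

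Fix a nonempty open interval $I\subset(0,T)$ and set

$$V=\Big\{\int\chi(t)\,p_t\,dt:\ \chi\in C_c^\infty(I)\Big\}.$$

By analyticity, a continuous functional that annihilates $V$ annihilates every $p_t$. Hence the closure of $V$ in $C^m$ or $H^j$ is the closed span of $\{p_t:t>0\}$ and does not depend on $I$. The complexified closure $\overline V\subset H^j$ is invariant under $P_t^*$. Laplace transformation and analytic continuation give

$$(\zeta-L^*)^{-1}\overline V\subset\overline V\quad\text{for every }\zeta\text{ outside the spectrum}.\tag{2}$$

For $F\in C_c^\infty(\mathbb R^d)$, $z\in\mathbb T^d$ and a large integer $k$, let $F_{z,k}$ be the periodization of $F(k(\cdot-z))$. We use the scaled norms

$$|u|_{m,k}=\max_{|\alpha|\le m}k^{-|\alpha|}\|\partial^\alpha u\|_\infty.$$

**Definition 2.1.** The marginals are *focusing* if, for all $F$, $z$ and $m$,

$$\lim_{k\to\infty}\ \inf_{u\in V}|u-F_{z,k}|_{m,k}=0.$$

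Some condition is necessary for reconstruction, since $L$ and $2L$ have the same marginals from a stationary start. The next two theorems show that focusing is typical.

**Theorem 2.1 (Every model, almost every initial density).** Let $r>d/4$ be an integer, let $\rho_0\in H^{2r}$ be positive, and let $\tau>0$. Let $\Xi$ be white noise on $\mathbb T^d$ and put

$$\rho=\rho_0+\tau(1-\Delta)^{-r}\Xi.$$

Almost surely on the event $\{\rho>0\}$, the marginals started from the density $\rho/\!\int\rho$ are focusing.

The proof is in Appendix A. The law of $\rho$ does not depend on the unknown model, and $\mathbb P(\rho>0)\to1$ as $\tau\to0$. Focusing is much weaker than density of $V$. For Brownian motion, for example, $\overline V$ contains at most one direction from each eigenspace.

**Theorem 2.2 (Every initial law, generic coefficients).** Fix $\beta$, $\nu$ and any probability measure $\mu_0$. For a residual set of pairs $(f,a)$ in the $C^\infty$ topology, $V$ is dense in every $C^m$. In particular, the marginals are focusing.

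The proof, in Appendix B, starts from Fattorini's eigenfunction test [12]. Genericity arguments such as Uhlenbeck's [13] use unique continuation, which is not available in the presence of jumps. We use positivity of $p_t$ instead.

Given $u_1,\dots,u_K\in V$, call a kernel $G(x,y)=\sum_ju_j(x)g_j(y)$ *observable*, with coefficients $g_j$. Focusing enters the stability proofs only through the following result, proved in Appendix C.

**Theorem 2.3 (Approximation with an observable majorant).** Suppose the marginals are focusing. Let $\gamma_1,\dots,\gamma_N:\mathbb T^d\to\mathbb T^d$ be smooth and let $\ell\ge1$ be an integer. There exist $m$, $C$ and $u_1,\dots,u_K\in V$ such that:

(i) There is an observable kernel $w$ with smooth coefficients satisfying
$$0\le w(x,y)\le C\min_j\operatorname{dist}(x,\gamma_j(y))^{2\ell}.$$

(ii) For every smooth real kernel $\Psi$ there is an observable kernel $\Psi^\flat$, with smooth coefficients bounded by $C\|\Psi\|_{C^m}$, satisfying
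$$|\Psi-\Psi^\flat|\le C\|\Psi\|_{C^m}\,w.$$

## 3. Lower bounds for temporally decoupled distances

In this section, **$X$ has $n<\infty$ channels and its marginals are focusing.** Constants may depend on $L$, $\mu_0$, $I$, $T$ and the parameters $\Lambda,R$ below, but not on $\hat X$.

Fix $\Lambda<\infty$ and $0<R<\pi$. Let $\mathcal C$ be the class of processes $\hat X$ of the form (1), with any initial law and any mark space $\hat U$, such that:

- $\hat f$, $\hat\sigma$ and all $\hat\beta(\cdot,\xi)$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz;
- $\hat\nu(\hat U)\le\Lambda$ and $|\hat\beta|\le R$.

The last bound ensures that a jump vector is determined by its endpoints on the torus. We assume neither ellipticity nor invertible jump maps for $\hat X$. Write

$$\varepsilon=\int_IW_1(\mu_t,\hat\mu_t)\,dt\le\sqrt T\,\tilde W_2(\mu,\hat\mu),\qquad \mathcal D(G)=\int_{\mathbb T^d}\big[(\hat L-L)G(x,\cdot)\big](x)\,dx.$$

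**Theorem 3.1 (Error bound for the generator).** For every smooth kernel $\Psi$ there is a constant $C_\Psi$ such that, for all $\hat X\in\mathcal C$ and smooth $g$,

$$\big|\mathcal D\big(\Psi(x,y)g(y)\big)\big|\le C_\Psi\,\varepsilon\,\|g\|_{C^3}.$$

*Proof.* For $u=\int\chi p_t\,dt\in V$, Dynkin's formula for the two processes gives

$$\int u\,(\hat L-L)g\,dx=\int_I\big\langle\mu_t-\hat\mu_t,\ \chi(t)\hat Lg+\chi'(t)g\big\rangle\,dt.$$

The Lipschitz constant of $\hat Lg$ is at most $C\|g\|_{C^3}$. Therefore, once $u_1,\dots,u_K$ are fixed, observable kernels satisfy

$$|\mathcal D(G)|\le C\varepsilon\max_j\|g_j\|_{C^3}.\tag{3}$$

Apply Theorem 2.3 with $\ell=2$ and the maps $\mathrm{id},\Phi_1^{-1},\dots,\Phi_n^{-1}$. Suppose a smooth kernel $G$ satisfies $|G|\le bw$ for a constant $b$. Then $G(x,\cdot)$ vanishes at each $\Phi_s(x)$, and its value, gradient and Hessian vanish at $x$. Only the jump term of $\hat L$ survives:

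$$\mathcal D(G)=\iint G\big(x,x+\hat\beta(x,\xi)\big)\,\hat\nu(d\xi)\,dx.$$

The same formula holds for $w$. Since $\hat\nu\ge0$, Eq. (3) gives $|\mathcal D(G)|\le b\,\mathcal D(w)\le Cb\varepsilon$. Apply this bound to $(\Psi-\Psi^\flat)g$, and apply Eq. (3) to $\Psi^\flat g$. ∎

Marks have no intrinsic labels, so we measure the reconstruction error after assigning each mark of $\hat X$ to a true channel or declaring it spurious. Taking the infimum over measurable partitions $\hat U=\hat U_0\cup\dots\cup\hat U_n$, define

$$\begin{aligned}\mathcal E(\hat X)={}&\|\hat f-f\|_{L^2}^5+\|\hat a-a\|_{L^2}^4+\inf\Big\{\int_{\hat U_0}\|\hat\beta(\cdot,\xi)\|_{L^4}^4\,\hat\nu(d\xi)\\&+\sum_{s=1}^n\int_{\hat U_s}\|\hat\beta(\cdot,\xi)-\beta_s\|_{L^2}^2\,\hat\nu(d\xi)+\sum_{s=1}^n|\hat\nu(\hat U_s)-\nu_s|\Big\}.\end{aligned}$$

We call the channels *separated* if $0,\beta_1(x),\dots,\beta_n(x)$ are distinct for every $x$.

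**Theorem 3.2 (Lower error bound for $\tilde W_2$).** Suppose the channels are separated and $|\beta_s|<R$. Then, for every $\hat X\in\mathcal C$,

$$\mathcal E(\hat X)\le C\varepsilon\le C\sqrt T\,\tilde W_2(\mu,\hat\mu).$$

The proof is in Appendix D. It needs no prior information on the drift. For processes on $\mathbb R^d$ with periodic coefficients, the bound also holds with the Euclidean loss, because projection onto the torus decreases $W_2$.

We next allow finitely many samples and times. Let $\Delta t=T/N$ and $t_i=i\Delta t$. Let $\mu_i^{\rm e}$ be the empirical law of $M$ independent samples from $\mu_{t_i}$, and put

$$\mathcal L(\hat X)=\sum_{i=0}^{N-1}W_2^2(\mu_i^{\rm e},\hat\mu_{t_i})\,\Delta t.$$

**Corollary 3.1 (Finite-sample error bound).** In the setting of Theorem 3.2, every $\hat X\in\mathcal C$ with $\mathcal L(\hat X)\le\mathcal L(X)+\delta^2$ satisfies

$$\mathcal E(\hat X)\le C\big(\mathcal L(X)^{1/2}+\delta+\sqrt{\Delta t}\big).$$

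Moreover, $\mathbb E\,\mathcal L(X)\le CM^{-2/\max(d,4)}\log(1+M)$.

*Proof.* By the Itô isometry, both marginal flows are uniformly $\frac12$-Hölder in $W_2$. The first claim follows from the triangle inequality and Theorem 3.2. The second is the bound of [14, Theorem 1] on $\mathbb EW_2^2$ for empirical measures with bounded support. ∎

If the marginals are compared in total variation, the competitor needs no structure beyond the Markov property and time homogeneity.

**Theorem 3.3 (Stability among all Markov processes).** For every $\theta\in(0,1)$ and $T'<\infty$ there exist $m$ and $C$ with the following property. Let $(\hat P_t)$ be any semigroup of Borel probability kernels on $\mathbb T^d$, let $\hat\mu_t=\hat P_t^*\hat\mu_0$ for any initial law $\hat\mu_0$, and set

$$\varepsilon_*=\sup_{t\in I}\|\hat\mu_t-\mu_t\|_{\rm TV}.$$

Then, for every smooth $\phi$,

$$\sup_{0<t\le T'}\|\hat P_t^*\phi-P_t^*\phi\|_{\rm TV}\le C\,\varepsilon_*^{\theta}\,\|\phi\|_{C^m}.$$

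In particular, if the marginals agree on $I$, then for every $t>0$ we have $\hat P_t(x,\cdot)=P_t(x,\cdot)$ for almost every $x$.

*Proof.* Choose an integer $J$ with $J/(J+1)\ge\theta$. Apply Theorem 2.3 with $\ell=J+1$ and all compositions of at most $J$ maps $\Phi_s^{-1}$, including the identity.

If $t$ and $t+h$ lie in $I$, contraction in total variation gives $\|\hat P_h^*\mu_t-\mu_{t+h}\|_{\rm TV}\le2\varepsilon_*$. Hence there is $h_0>0$ such that $\|(\hat P_h^*-P_h^*)u_j\|_{\rm TV}\le C\varepsilon_*$ for all $j$ and $0<h\le h_0$. Let $\pi_h=dx\,P_h(x,dy)$ and $\hat\pi_h=dx\,\hat P_h(x,dy)$. Observable kernels with bounded Borel coefficients then satisfy

$$\Big|\int G\,d(\hat\pi_h-\pi_h)\Big|\le C\varepsilon_*\max_j\|g_j\|_\infty.\tag{4}$$

For $i\le J$, the value $((L^*)^iu)(y)$ involves only derivatives of $u$ of order at most $2J$ at the points $\gamma_j(y)$. It therefore vanishes for $u=w(\cdot,y)$. Taylor expansion in $h$ gives

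$$\int w\,d\pi_h=\int\big(P_h^*w(\cdot,y)\big)(y)\,dy\le Ch^{J+1}.$$

By Eq. (4), $\int w\,d(\hat\pi_h+\pi_h)\le C(\varepsilon_*+h^{J+1})$.

Now take $\Psi(x,y)=\phi(x)$ and a Borel function $g(y)$ with $|g|\le1$. Apply Eq. (4) to $\Psi^\flat g$, and bound $(\Psi-\Psi^\flat)g$ by its majorant. The supremum over $g$ gives

$$\|(\hat P_h^*-P_h^*)\phi\|_{\rm TV}\le C(\varepsilon_*+h^{J+1})\|\phi\|_{C^m}.\tag{5}$$

For $t=Nh\le T'$ we have

$$(\hat P_t^*-P_t^*)\phi=\sum_{i=0}^{N-1}(\hat P_h^*)^{N-1-i}(\hat P_h^*-P_h^*)P_{ih}^*\phi,$$

and $\|P_{ih}^*\phi\|_{C^m}\le C\|\phi\|_{C^{m+d}}$. Put $h_*=h_0(\varepsilon_*/2)^{1/(J+1)}$ and $N=\lceil t/h_*\rceil$. By Eq. (5), the sum has norm at most $C\varepsilon_*^{J/(J+1)}\|\phi\|_{C^{m+d}}$. If $\varepsilon_*=0$, let $N\to\infty$ instead. ∎

Separation of the channels is not needed here. The competitors $\hat P_t=P_{(1+\delta)t}$ show that the exponent cannot exceed one.

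## 4. Examples

**Example 4.1 (The exponents in Theorem 3.2 are optimal).** In the setting of that theorem, let $d\ge2$ and $n\ge1$, and let $\Lambda$ be large. Suppose the initial density lies in $H^5$ and is bounded away from zero, as in Theorem 2.1 with large $r$. Start $\hat X$ from the same density, let $1/h$ be a large integer, and write $D=\hat L-L$. Each row of the table creates an error of order $h$ in the quantity named.

| Quantity | Change to the model | $\Vert D^*p_t\Vert_{H^{-2}}$ | $\Vert D^*p_t\Vert_{H^{-3}}$ |
|---|---|---|---|
| Intensity | Add $h$ to $\nu_1$ | $O(h)$ | $O(h)$ |
| Amplitude | Split channel 1 equally into $\beta_1\pm he_1$ | $O(h^2)$ | $O(h^2)$ |
| Spurious jumps | Add jumps $\pm he_1$, each at rate 1; subtract $2h^2$ from $a_{11}$ | $O(h^4)$ | $O(h^4)$ |
| Diffusion | Add $2h\sin(x_1/h)$ to $a_{22}$ | $O(h^3)$ | $O(h^4)$ |
| Drift | Add $h\cos(x_1/h)$ to $f_2$, and $h^2\sin(x_1/h)$ to $a_{12}$ and $a_{21}$ | $O(h^4)$ | $O(h^5)$ |

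The first three rows follow from Taylor's formula. In the last two, $D^*$ equals $h\sin(x_1/h)\partial_2^2$ and $h^2\sin(x_1/h)\partial_1\partial_2$, respectively, and we use $\|e^{ix_1/h}u\|_{H^{-j}}\le Ch^j\|u\|_{H^j}$. In every row, $\|D\|_{H^2\to L^2}\le Ch$, so $\|D^*\|_{L^2\to H^{-2}}\le Ch$.

The difference $v=\hat p-p$ solves $\partial_tv=L^*v+D^*(p+v)$ with $v_0=0$. Analytic semigroups on Hilbert spaces have maximal $L^2$ regularity [15], so

$$\|v\|_{L^2_tH^j}\le C\|D^*p\|_{L^2_tH^{j-2}}+Ch\|v\|_{L^2_tL^2},\qquad j=0,-1.$$

Since $p_t\ge c>0$, the inequality $W_2(\mu,\hat\mu)\le2\|\hat\mu-\mu\|_{\dot H^{-1}(\mu)}$ of [16] yields

$$\tilde W_2\le C\big(\|D^*p\|_{L^2_tH^{-3}}+h\|D^*p\|_{L^2_tH^{-2}}\big).$$

The five losses are thus $O(h)$, $O(h^2)$, $O(h^4)$, $O(h^4)$ and $O(h^5)$. None of the powers in $\mathcal E$ can be lowered. The first four rows have $\hat f=f$, so knowing the drift does not improve the other exponents.

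**Example 4.2 (A jump density permits at best logarithmic stability).** Let $U\subset\mathbb R^d$ and $\sup|\beta|<R$. Suppose that, near some point $(x_*,\xi_*)$, the function $\beta$ is jointly smooth, $\partial_\xi\beta$ is invertible, and $\nu$ has a smooth positive density. Let $\mu_0$ be **any** initial law, and fix an integer $b\ge d+1$.

We construct processes $\hat X^N$ with the same $\mu_0,f,\sigma,\nu$, and with $\hat\beta(\cdot,\xi)$ uniformly bounded in $C^b$, such that

$$\sup_{t\le T}\|\hat\mu_t-\mu_t\|_{\rm TV}\le Ce^{-cN},\qquad\Big\|\int_U\big(|\hat\beta|^2-|\beta|^2\big)\,d\nu\Big\|_{L^2}\ge cN^{-2b-1}.\tag{6}$$

The second quantity does not depend on the labeling of marks, and $W_2^2\le C\|\cdot\|_{\rm TV}$. So the jump error can be as large as $c|\log\tilde W_2|^{-2b-1}$, even when the drift, diffusion and intensity are known. The construction is a dimension count in the spirit of [17].

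Marks near $\xi_*$ have a smooth positive landing density $\kappa(x,y)$ on a product of small closed cubes $\Omega_1\times\Omega_2$. Choose a smooth $\psi_0$ supported in the interior of $\Omega_2$ with $\int\psi_0=1$, and put $\psi=\partial_1^2\psi_0$. Let $g$ be smooth, supported in the interior of $\Omega_1$, and small in $C^b$. With $\partial_{y_1}\mathcal K=\kappa$, define a map $\Upsilon_x$ that changes only the first coordinate by

$$\mathcal K(x,\Upsilon_xy)+g(x)\,\partial_1\psi_0(\Upsilon_xy)=\mathcal K(x,y).$$

By the implicit function theorem, this map is jointly $C^b$-close to the identity and extends by the identity outside the cubes. It carries $\kappa$ to $\kappa+g\psi$. Apply it to the landing points of the chosen marks to define $\hat\beta$. Since the zeroth and first moments of $\psi$ vanish,

$$(\hat L-L)\phi=g\,\langle\psi,\phi\rangle,\qquad\int_U\big(|\hat\beta|^2-|\beta|^2\big)\,d\nu=2g.$$

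Duhamel's formula gives $\|\hat\mu_t-\mu_t\|_{\rm TV}\le C\int_0^T|H(s)|\,ds$, where $H(s)=\langle\mu_0,P_sg\rangle$.

The semigroup is analytic on $H^d$. Thus, for some small $\delta>0$, the function $H$ is holomorphic and bounded by $C\|g\|_{C^b}$ on every disc $|s-s_j|<2\delta s_j$, where $s_j=T(1-\delta)^j$.

Take $N^2+1$ disjoint translates of a bump of width $cN^{-2}$ in $x_1$, with a fixed profile in the other variables. Some nonzero linear combination $g$ satisfies the $N^2$ conditions $H^{(i)}(s_j)=0$ for $0\le i,j<N$. Normalize $\|g\|_{C^b}$ to a small fixed constant. Then $\|g\|_{L^2}\ge cN^{-2b-1}$. The Schwarz lemma gives $|H|\le C2^{-N}$ on $[s_N,T]$, and the interval $[0,s_N]$ is exponentially short. This proves Eq. (6).

Theorem 3.3 also fails for these processes, for every $m$ and $\theta$. Indeed, Duhamel's formula gives

$$\langle g,(\hat P_t-P_t)\psi\rangle=t\|g\|_{L^2}^2\|\psi\|_{L^2}^2+O(t^2),$$

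uniformly in $N$. At $t=c\|g\|_{L^2}^2$ this is at least $c'N^{-8b-4}$, whereas $\|g\|_{C^m}\le C_mN^{2m}$.

## 5. Summary & conclusions

For a process with finitely many jump channels, the marginals of one typical evolution determine the dynamics with polynomial stability. With separated channels, a small temporally decoupled loss guarantees accuracy of each coefficient. With a jump density, the same loss can be exponentially small in a negative power of the jump error.

Our proofs require a compact periodic state space, time homogeneity, and a smooth elliptic true process with invertible jump maps. The constants depend on the true process and its initial law and are not explicit. We have not settled the endpoint $\theta=1$ in Theorem 3.3, or jump laws carried by sets of dimension strictly between $0$ and $d$.

## Appendix A. Proof of Theorem 2.1

The space $V$ makes sense for signed initial data and is unchanged by rescaling them. By the Cameron–Martin theorem, it suffices to treat $\rho=(1-\Delta)^{-r}\Xi$. Since $|F_{z,k}|_{m,k}=\|F\|_{C^m}$ for large $k$, countably many profiles suffice, and we may fix $F$ and $m$.

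Also fix an integer $K\ge1$. Only constants written $C_K$ depend on $K$, and no constant depends on $k$ or $z$. Pairings are bilinear, and $\top$ denotes the corresponding transpose.

**Step 1: frequency filters.** Set

$$M=m+d+1,\qquad\eta=k^{-1/4},\qquad A_k=k^{-2}A,\qquad G_k=-k^{-2}L^*.$$

For even $j\ge0$, put $\|u\|_{(j)}=\|(1+A_k)^{j/2}u\|_{L^2}$. By elliptic regularity, this norm is equivalent to $\sum_{|\alpha|\le j}k^{-|\alpha|}\|\partial^\alpha u\|_{L^2}$, uniformly in $k$. Consequently,

$$|u|_{m+1,k}\le Ck^{d/2}\|u\|_{(2M)},\qquad\|F_{z,k}\|_{(j)}\le Ck^{-d/2},\qquad\|G_k-A_k\|_{(j+2)\to(j)}\le C/k.\tag{A.1}$$

For $|\lambda|\le K$, define

$$T_\lambda=\eta(G_k-\lambda-i\eta)^{-1}(1+G_k)^{-M},$$

and define $T_\lambda^0$ in the same way with $A_k$ in place of $G_k$. The spectral theorem bounds $(A_k-\lambda-i\eta)^{-1}$ from $(j)$ to $(j+2)$ by $C_K/\eta$. Neumann series for the factors show that, for large $k$, $T_\lambda$ exists and

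$$\|T_\lambda-T_\lambda^0\|_{(0)\to(2M)}\le\frac{C_K}{k\eta}.\tag{A.2}$$

**Step 2: the approximant.** The operator $S=(1-L^*)^r(1-\Delta)^{-r}$ is an automorphism of every $H^j$. Almost surely $\Xi\in H^{-d}$. Take the closure $\overline V$ in $H^{2M-d}\subset C^{m+1}$. It contains $(1-\partial_t)^rp_t=P_t^*S\Xi$ for $t>0$. By Eq. (2), it contains $P_t^*T_\lambda S\Xi$, and letting $t\downarrow0$ gives $T_\lambda S\Xi\in\overline V$.

Write

$$\phi=F_{z,k},\qquad\tilde\phi=(1+A_k)^M\phi,\qquad g_\lambda=\eta(A_k-\lambda+i\eta)^{-1}\tilde\phi.$$

The function $g_\lambda$ is smooth and $\|g_\lambda\|_{L^2}\le Ck^{-d/2}$. Define

$$u_z=\frac1{\pi\eta}\int_{-K}^K\langle\Xi,S^{-1}g_\lambda\rangle\,T_\lambda S\Xi\,d\lambda\ \in\overline V.$$

**Step 3: the mean.** Since $\mathbb E[\langle\Xi,g\rangle\Xi]=g$, we have $\mathbb Eu_z=(\pi\eta)^{-1}\int_{-K}^KT_\lambda g_\lambda\,d\lambda$. Replacing $T_\lambda$ by $T_\lambda^0$ changes this by at most $C_Kk^{-1}\eta^{-2}=C_Kk^{-1/2}$ in the norm $|\cdot|_{m,k}$. After the replacement, the integral equals $\omega(A_k)\phi$, where

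$$\omega(b)=\frac1\pi\int_{-K}^K\frac{\eta\,d\lambda}{(b-\lambda)^2+\eta^2}.$$

Considering $b<K/2$ and $b\ge K/2$ separately gives $0\le1-\omega(b)\le2(1+b)/K$ for $b\ge0$. By Eq. (A.1),

$$|\mathbb Eu_z-\phi|_{m,k}\le C/K+C_Kk^{-1/2}.\tag{A.3}$$

**Step 4: the variance.** Let $e$ be the functional $u\mapsto k^{-|\alpha|}\partial^\alpha u(x)$, with $|\alpha|\le m+1$. By Eq. (A.1), $\tilde e=(1+A_k)^{-M}e$ has $L^2$ norm at most $Ck^{d/2}$.

The variable $e(u_z)$ is a quadratic form in $\Xi$ with kernel $(S^{-1}\otimes S^\top)\mathcal K$, where

$$\mathcal K=\frac1{\pi\eta}\int_{-K}^Kg_\lambda\otimes T_\lambda^\top e\,d\lambda.$$

Its variance is therefore at most $C\|\mathcal K\|_{L^2}^2$. Define $\mathcal K^0$ using $T_\lambda^0$. By Eq. (A.2), $\|\mathcal K-\mathcal K^0\|_{L^2}\le C_Kk^{-1/2}$.

Let $\varphi_i$ be a real orthonormal eigenbasis of $A_k$, with eigenvalues $b_i$. The coefficients of $\mathcal K^0$ in the product basis are $\tilde\phi_i\tilde e_j\kappa_{ij}$, where

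$$\kappa_{ij}=\frac1\pi\int_{-K}^K\frac{\eta\,d\lambda}{(b_i-\lambda+i\eta)(b_j-\lambda-i\eta)}.$$

Cauchy–Schwarz gives $|\kappa_{ij}|\le1$. If $|b_i-b_j|>\sqrt\eta$, every $\lambda$ is at distance at least $\sqrt\eta/2$ from $b_i$ or from $b_j$. Splitting the integral accordingly and using Cauchy–Schwarz gives $|\kappa_{ij}|\le C\eta^{1/4}$.

For the remaining pairs we use Hörmander's bound [18]. For every $\tau\ge0$, the eigenfunctions whose $\sqrt A$-eigenvalues lie in $[\tau,\tau+1]$ satisfy

$$\sum\varphi_i(x)^2\le C(1+\tau)^{d-1}\quad\text{uniformly in }x.$$

Fix $b\ge0$. The numbers $k\sqrt{b_i}$ with $|b_i-b|\le\sqrt\eta$ are at most $k\sqrt{1+b}$ and are covered by $Ck\eta^{1/4}$ unit intervals. The corresponding spectral projection thus has squared $L^1\to L^2$ norm at most $Ck^d\eta^{1/4}(1+b)^{(d-1)/2}$. Apply it to $(1+A_k)^d\tilde\phi$, whose $L^1$ norm is at most $Ck^{-d}$. Since $1+b_i\ge(1+b)/2$ in this range,

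$$\sup_{b\ge0}\sum_{|b_i-b|\le\sqrt\eta}\tilde\phi_i^{\,2}\le Ck^{-d}\eta^{1/4}.$$

Summing over both kinds of pairs gives $\|\mathcal K^0\|_{L^2}^2\le C\eta^{1/4}$. Hence

$$\mathbb E\,|e(u_z-\mathbb Eu_z)|^2\le C_Kk^{-1/16}.\tag{A.4}$$

**Step 5: uniformity.** For $|\alpha|\le m$, let $Y(x,z)=k^{-|\alpha|}\partial_x^\alpha(u_z-\mathbb Eu_z)(x)$. Eq. (A.4) applies to $Y$ and to $k^{-1}\nabla_{x,z}Y$, because a scaled $z$-derivative merely replaces $F$ by $-\partial_iF$.

All $L^q$ norms with $2\le q<\infty$ are equivalent on the second Gaussian chaos [19, Chapter 5]. Take $q=32(2d+2)$. Morrey's inequality on cubes of side comparable to $1/k$ gives

$$\mathbb E\sup_{x,z}|Y|^q\le Ck^{2d}\iint\mathbb E\big(|Y|^q+|k^{-1}\nabla Y|^q\big)\,dx\,dz\le C_Kk^{-2}.$$

This is summable in $k$, so $\sup|Y|\to0$ almost surely. Together with Eq. (A.3), we obtain almost surely, for every $K$,

$$\limsup_{k\to\infty}\ \sup_z|u_z-F_{z,k}|_{m,k}\le C/K.$$

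Take real parts, approximate by elements of $V$, and let $K\to\infty$. ∎

## Appendix B. Proof of Theorem 2.2

Call an eigenfunction $\varphi$ of $L$ *invisible* if $\int\varphi\,d\mu_0=0$. Such a function is nonconstant.

**Step 1: without invisible eigenfunctions, $V$ is dense.** Let $\Pi$ be the Riesz projection of $L$ at an eigenvalue $\lambda$. By Eq. (2), $\Pi^\top\overline V$ is an $L^*$-invariant subspace of $\overline V$. Suppose it is a proper subspace of $\operatorname{ran}\Pi^\top$. Its annihilator in $\operatorname{ran}\Pi$ is then nonzero and $L$-invariant, so it contains an eigenfunction $\varphi$. But $0=\langle p_t,\varphi\rangle=e^{\lambda t}\int\varphi\,d\mu_0$, so $\varphi$ is invisible. In the absence of invisible eigenfunctions, $\overline V$ therefore contains all generalized eigenfunctions of $L^*$.

We use Keldysh's theorem [20, Chapter V, §8]: if $H$ is an injective self-adjoint operator in a Schatten class, $E$ is compact, and $1+E$ is invertible, then the generalized eigenvectors of $H(1+E)$ are complete. It applies to $(1-L^*)^{-1}$ with $H=(1+A)^{-1}$ and gives completeness in $L^2$. Applying powers of $(1-L^*)^{-1}$ gives completeness in every $H^{2j}$, hence in every $C^m$.

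**Step 2: reduction to one eigenvalue.** Write $\theta=(f,a)$. Let $\mathcal B_N$ be the set of parameters for which $L_\theta$ has an invisible eigenfunction with $|\lambda|\le N$. Elliptic estimates and compact Sobolev embedding show that $\mathcal B_N$ is closed. It remains to show that it has empty interior.

Suppose it contains a nonempty open set $\mathcal O$. We shrink $\mathcal O$ several times. First arrange that a fixed circle $|\zeta|=N'>N$ avoids the spectrum throughout $\mathcal O$. The total multiplicity inside is locally constant. Near a parameter where the number of distinct eigenvalues inside is maximal, none of them can split. Each then has the form

$$\lambda(\theta)=\operatorname{tr}(L_\theta\Pi_\theta)/\operatorname{rank}\Pi_\theta,$$

which is continuous in $\theta$ and smooth along lines. Finitely many closed sets with empty interior cannot cover $\mathcal O$. We may thus assume that one branch $\lambda(\theta)$ has an invisible eigenfunction throughout $\mathcal O$.

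The operator

$$\mathcal T_\theta:H^{d+2}\to H^d\times\mathbb C,\qquad\mathcal T_\theta\varphi=\Big((L_\theta-\lambda(\theta))\varphi,\ \int\varphi\,d\mu_0\Big),$$

is Fredholm of index $-1$ and has a nonzero kernel. Kernel dimension is upper semicontinuous, so we may take it constant, and $\mathcal O$ convex. Every kernel vector then extends locally to a smooth family of kernel vectors along any line in $\mathcal O$.

**Step 3: the eigenvalue can be moved.** Suppose $\lambda(\theta)$ is constant. Then $L_\theta+\kappa\Delta-\lambda$ has a nonconstant null vector for all small $\kappa\ge0$. As a map $H^2/\mathbb C\to L^2/\mathbb C$, this analytic family is Fredholm for $\kappa\ge0$ and invertible for large $\kappa$. By the analytic Fredholm theorem it is invertible outside a discrete set, a contradiction.

Choose $\theta_0\in\mathcal O$ where the derivative of $\lambda$ is nonzero, and a nonzero $\varphi_0\in\ker\mathcal T_{\theta_0}$. The derivative in a direction $\dot\theta$ is

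$$\dot\lambda=\operatorname{tr}(\dot L\,\Pi_{\theta_0})/\operatorname{rank}\Pi_{\theta_0}=\int\Gamma\cdot\dot\theta\,dx.$$

Here $\Gamma$ is smooth because $\Pi_{\theta_0}$ has a smooth kernel.

A perturbation supported in a ball where $\varphi_0$ is constant preserves both $\varphi_0$ and its eigenvalue. Hence $\Gamma$ vanishes on such balls. There is therefore a ball $\Omega$ on whose closure neither $\Gamma$ nor $\nabla\varphi_0$ vanishes.

Choose $\dot\theta$ supported in $\Omega$ with $\dot\lambda\ne0$. Put $\theta_\tau=\theta_0+\tau\dot\theta$ and $\lambda_\tau=\lambda(\theta_\tau)$, and continue $\varphi_0$ to $\varphi_\tau\in\ker\mathcal T_{\theta_\tau}$. For small $\tau\ne0$, the gradient $\nabla\varphi_\tau$ does not vanish on $\Omega$, and $\lambda_\tau$ is outside the spectrum of $L_{\theta_0}$.

**Step 4: contradiction with positivity.** The cokernel of $\mathcal T_{\theta_\tau}$ has dimension at least two. So there is a nonzero pair $(\psi,c)\in H^{-d}\times\mathbb C$ with

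$$(L_{\theta_\tau}^*-\lambda_\tau)\psi+c\mu_0=0,\qquad\langle\psi,\varphi_\tau\rangle=0.$$

Differentiate $\mathcal T_\theta\varphi_\theta=0$ at $\theta_\tau$ in a drift direction $v$, and pair with $(\psi,c)$. This gives $\langle\psi,v\cdot\nabla\varphi_\tau\rangle=0$ for all real smooth $v$, and by linearity for all complex $v$. Every test function supported in $\Omega$ has the form $v\cdot\nabla\varphi_\tau$. Thus $\psi=0$ on $\Omega$.

Since $\dot\theta$ is supported in $\Omega$, we have $L_{\theta_\tau}^*\psi=L_{\theta_0}^*\psi$. Consequently $\psi=c(\lambda_\tau-L_{\theta_0}^*)^{-1}\mu_0$, and $c\ne0$. The analytic function

$$\zeta\longmapsto(\zeta-L_{\theta_0}^*)^{-1}\mu_0\big|_\Omega$$

therefore vanishes along an arc, hence on the whole connected resolvent set. At $\zeta=1$ it equals $\int_0^\infty e^{-t}p_t\,dt>0$. This contradiction completes the proof. ∎

## Appendix C. Proof of Theorem 2.3

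**Step 1: touching a function from above.** We first prove the following claim.

> For every nonempty finite set $Z$, integer $m$ and smooth real $\phi$, some $u\in V$ satisfies $u\ge\phi$ and has the same derivatives as $\phi$ on $Z$ through order $m$.

Choose an even integer $b>m$, and let

$$\mathcal J_ku=\big(k^{-|\alpha|}\partial^\alpha u(z)\big)_{z\in Z,\ |\alpha|<b}.$$

Apply focusing to profiles equal to $x^\alpha/\alpha!$ near zero. We obtain elements of $V$, bounded in $|\cdot|_{b,k}$, whose images under $\mathcal J_k$ converge to the standard basis. For large $k$, the map $\mathcal J_k$ thus has a uniformly bounded right inverse with values in $V$.

Take a positive $p\in V$. Choose a profile $F$ with $1-F(x)=|x|^b$ near zero and $F(x)<1$ for $x\ne0$. For large $k$, the function $v_k=p\,(1-\sum_{z\in Z}F_{z,k})$ satisfies

$$\mathcal J_kv_k=0,\qquad v_k\ge c\min\{1,k\operatorname{dist}(\cdot,Z)\}^b.$$

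It differs from $p-\sum_zp(z)F_{z,k}$ by $O(1/k)$ in $|\cdot|_{b,k}$. Focusing and the right inverse therefore give $u_k\in V$ with $\mathcal J_ku_k=0$ and $|u_k-v_k|_{b,k}\to0$. By Taylor's theorem,

$$|u_k-v_k|\le o(1)\min\{1,k\operatorname{dist}(\cdot,Z)\}^b.$$

For one sufficiently large $k$, we obtain $u_k\ge c\operatorname{dist}(\cdot,Z)^b$. Choose $v\in V$ with $\mathcal J_kv=\mathcal J_k\phi$. Then $u=v+Cu_k$ proves the claim for large $C$.

**Step 2: interpolation at points that may collide.** Define

$$q_i(x,y)=\prod_{j=1}^N\big(1-\cos(x_i-\gamma_j(y)_i)\big)^\ell,\qquad Q=\sum_{i=1}^dq_i.$$

Then $Q\le C\min_j\operatorname{dist}(x,\gamma_j(y))^{2\ell}$. The zero set of $Q(\cdot,y)$ is the finite grid $Z_y=\prod_i\{\gamma_1(y)_i,\dots,\gamma_N(y)_i\}$.

For a smooth function $g$ on the circle, the quotient $(g(x)-g(t))/(e^{ix}-e^{it})$ is jointly smooth, and its estimates lose one derivative. Iterate this division in each coordinate, using each node $\gamma_j(y)_i$ exactly $2\ell$ times. Since

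$$(e^{ix}-e^{it})^2=-2e^{i(x+t)}(1-\cos(x-t)),$$

we obtain a decomposition

$$\phi=\mathcal I_y\phi+\sum_{i=1}^dq_i(\cdot,y)\,\mathcal R_{i,y}\phi.\tag{C.1}$$

Here $\mathcal I_y$ is tensor-product Hermite interpolation. It projects onto the fixed space $\mathcal P$ of polynomials in $e^{ix_1},\dots,e^{ix_d}$ of degree less than $2\ell N$ in each variable. It annihilates multiples of each $q_i(\cdot,y)$, and it uses only derivatives on $Z_y$ through order $m=2\ell Nd$.

The functions $\mathcal I_y\phi$ and $\mathcal R_{i,y}\phi$ are linear in $\phi$ and bounded by $C\|\phi\|_{C^m}$. They are smooth in $x$, in $y$, and in any parameter on which $\phi$ depends smoothly.

**Step 3: the local construction.** Fix $y_0$. By Step 1, $\mathcal I_{y_0}$ maps $V+iV$ onto $\mathcal P$. Choose a subspace $E$ that it maps isomorphically. The same is then true of $\mathcal I_y$ for $y$ near $y_0$. For real $\phi$, put

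$$\mathcal S_y\phi=\operatorname{Re}\big[(\mathcal I_y|_E)^{-1}\mathcal I_y\phi\big]\in V.$$

Apply Eq. (C.1) to $\phi-(\mathcal I_y|_E)^{-1}\mathcal I_y\phi$ and take real parts. This gives

$$\phi-\mathcal S_y\phi=\sum_iq_ir_i,\qquad|r_i|\le C\|\phi\|_{C^m},\tag{C.2}$$

with smooth real functions $r_i(x,y)$.

By Step 1, choose $u\in V$ with $u\ge Q(\cdot,y_0)$ and with the same derivatives as $Q(\cdot,y_0)$ on $Z_{y_0}$ through order $m$. Then $\mathcal S_{y_0}u=0$. Define $w(\cdot,y)=u-\mathcal S_yu$, and write $w=\sum_iq_ir_i$ as in Eq. (C.2). In particular, $w\le CQ$.

Consider the line in direction $i$ through a point $z\in Z_{y_0}$. On this line, $q_j(\cdot,y_0)=0$ for every $j\ne i$. The inequality $u\ge Q(\cdot,y_0)$ and continuity therefore give $r_i(z,y_0)\ge1$. It follows that $w\ge Q/2$ near $Z_{y_0}\times\{y_0\}$. Away from $Z_{y_0}$, the same inequality holds for $y$ close to $y_0$, by compactness.

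Thus $Q/2\le w\le CQ$ for all $x$ and all $y$ near $y_0$. Setting $\Psi^\flat(\cdot,y)=\mathcal S_y\Psi(\cdot,y)$ and using Eq. (C.2) proves both assertions near $y_0$. A finite smooth partition of unity in $y$ gives them globally. ∎

## Appendix D. Proof of Theorem 3.2

Since $\mathcal E$ is bounded on $\mathcal C$, we may assume $\varepsilon\le1$. Put $\beta_0=0$, and choose $\delta>0$ so that $\beta_0(x),\dots,\beta_n(x)$ are at least $4\delta$ apart for every $x$. Let $\vartheta$ be a smooth cutoff equal to one on $|z|\le\delta$ and supported in $|z|<2\delta$.

Because $R<\pi$, for every smooth $\psi(x,z)$ there is a smooth periodic kernel with $\Psi(x,x+z)=\psi(x,z)$ for $|z|\le R$. We apply Theorem 3.1 to finitely many such kernels.

**Amplitudes.** Take $g=1$ and $\psi=|z|^4\prod_{s=1}^n|z-\beta_s(x)|^2$. Then

$$\iint\psi\big(x,\hat\beta(x,\xi)\big)\,dx\,\hat\nu(d\xi)\le C\varepsilon.\tag{D.1}$$

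Say that a mark has type $s\in\{0,\dots,n\}$ if $\|\hat\beta(\cdot,\xi)-\beta_s\|_\infty<\delta$. For a mark with no type, connectedness of the torus gives a point where $|\hat\beta-\beta_s|\ge\delta$ for every $s$. The Lipschitz bound then implies $\int\psi(x,\hat\beta)\,dx\ge c>0$. By Eq. (D.1), marks with no type have total mass at most $C\varepsilon$.

For $s\ge1$, let $\hat U_s$ consist of the marks of type $s$, and let $\hat U_0$ contain all other marks. On type $s\ge1$ we have $\psi(x,\hat\beta)\ge c|\hat\beta-\beta_s|^2$. On type $0$ we have $\psi(x,\hat\beta)\ge c|\hat\beta|^4$. Both amplitude terms of $\mathcal E$ are therefore at most $C\varepsilon$. Cauchy–Schwarz and $\hat\nu(\hat U)\le\Lambda$ also give

$$\int_{\hat U_0}\|\hat\beta\|_{L^2}^2\,d\hat\nu+\sum_{s=1}^n\int_{\hat U_s}\|\hat\beta-\beta_s\|_{L^1}\,d\hat\nu\le C\varepsilon^{1/2}.\tag{D.2}$$

**Intensities.** Take $g=1$ and $\psi=\vartheta(z-\beta_s(x))$, with $s\ge1$. This kernel vanishes near $z=0$, equals one on marks of type $s$, and vanishes on marks of the other types. Since marks with no type have mass $O(\varepsilon)$,

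$$|\hat\nu(\hat U_s)-\nu_s|\le C\varepsilon.\tag{D.3}$$

**Diffusion.** Take $\psi=\vartheta(z)z_iz_j$ and any smooth $g$. The drift and diffusion terms of $\mathcal D$ contribute $\int(\hat a-a)_{ij}g\,dx$. Among the jumps, only marks in $\hat U_0$ contribute. By Eq. (D.2),

$$\Big|\int(\hat a-a)_{ij}\,g\,dx\Big|\le C\big(\varepsilon\|g\|_{C^3}+\varepsilon^{1/2}\|g\|_\infty\big).\tag{D.4}$$

**Drift.** Take $\psi=z_i$. The drift and diffusion terms contribute

$$\int\Big[(\hat f-f)_i\,g+\sum_j(\hat a-a)_{ij}\,\partial_jg\Big]dx.$$

The compensated jump integrand is $z_i(g(x+z)-g(x))$. It is bounded by $C|z|^2\|g\|_{C^1}$ and is $C\|g\|_{C^1}$-Lipschitz in $z$ on $|z|\le R$. Eqs. (D.2) and (D.3) bound the difference of the jump terms by $C\varepsilon^{1/2}\|g\|_{C^1}$. Applying Eq. (D.4) to $\partial_jg$ yields

$$\Big|\int(\hat f-f)_i\,g\,dx\Big|\le C\big(\varepsilon\|g\|_{C^4}+\varepsilon^{1/2}\|g\|_{C^1}\big).\tag{D.5}$$

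**Passage to $L^2$.** Let $v$ be a component of $\hat a-a$ or of $\hat f-f$. It is uniformly bounded and Lipschitz. Its mollification $v_h$ at scale $h\le1$ satisfies $\|v-v_h\|_\infty\le Ch$ and $\|v_h\|_{C^j}\le Ch^{1-j}$ for $j\ge1$. Take $g=v_h$ in Eq. (D.4) or Eq. (D.5). With $j=3$ for the diffusion and $j=4$ for the drift,

$$\|v\|_{L^2}^2\le C\big(\varepsilon h^{1-j}+\varepsilon^{1/2}+h\|v\|_{L^2}\big).$$

Choose $h=\varepsilon^{1/(j+1)}$, or let $h\to0$ if $\varepsilon=0$. This gives $\|\hat a-a\|_{L^2}\le C\varepsilon^{1/4}$ and $\|\hat f-f\|_{L^2}\le C\varepsilon^{1/5}$. Every term of $\mathcal E(\hat X)$ is thus at most $C\varepsilon$. ∎
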